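\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\finish}{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{\textbf{Non-commitment without differentiating the flow: a short proof
of the Ekeland--Lazrak characterization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekeland and Lazrak characterized the differentiable equilibrium strategies of
the deterministic finite-horizon Ramsey model with non-constant discounting by
a non-local equation for the value function. This paper gives a short,
self-contained proof of their theorem. One integration by parts against a
shadow price yields necessity and sufficiency together. The resolvent matrix
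and the differentiable dependence of trajectories on initial capital are not
used. When equilibrium is defined directly by the gain from a short deviation,
a second argument, with no linearized equation at all, proves the same
characterization for continuous strategies that are only locally Lipschitz in
capital. Throughout, consumption is unconstrained, utility is smooth and
strictly concave, and trajectories are assumed to exist up to the horizon.
\end{abstract}

\section{Introduction}

This paper is concerned with the proof of the main theorem of Ekeland and
Lazrak \cite{EL}. The setting is the Ramsey model with a finite horizon $T$,
in which whoever is in charge at time $t$ evaluates a consumption path by
\begin{align}
&\int_t^T h(s-t)\,u(c(s))\,ds+h(T-t)\,g(k(T)),\label{crit}\\
&\frac{dk}{ds}=f(s,k(s))-c(s).\label{dyn}
\end{align}
Here $k\in\R^d$ is capital, $c\in\R^d$ is consumption, $f$ is net production,
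$u$ and $g$ are the running and terminal utilities, and $h$ is the discount
function.

When $h$ is not exponential, successive decision-makers generally disagree on
the best path, as Strotz \cite{Strotz} observed. Ekeland and Lazrak give each
of them control over an infinitesimal period, and call a rule $c=\sigma(t,k)$
an equilibrium if none of them gains, to first order, by departing from it.
Their Theorem 2 says that a differentiable equilibrium satisfies
$u'(\sigma)=\partial_kV$, where $V$ solves a non-local equation (IE), and that
every $C^2$ solution of (IE) produces an equilibrium.

The point to be proved is that the first-order worth of a unit saved equals
$\partial_kV$. In \cite{EL} this is done by following the unit forward in
time. One introduces the resolvent matrix of the linearized dynamics, quotes
the theorem that the flow is differentiable with the resolvent as its
derivative, differentiates $V$ under the integral sign, and treats the two
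implications in turn. That argument is not long, because its analytic content
lies in the quoted theorem.

We attach a price to the unit instead. An integration by parts expresses the
worth of \emph{any} perturbation of the capital path through its initial value
and the amount by which it fails to solve the linearized equation. The failure
is zero for the perturbation that appears in the definition of equilibrium,
and negligible for the difference between two neighbouring trajectories. The
theorem follows. Differentiability of the flow is neither quoted nor reproved:
Gronwall's Lipschitz bound is enough.

Section \ref{sec:def} recalls the definitions. Section \ref{sec:char} states
the theorem, whose whole proof is Appendix \ref{app:main}, and the
differentiated form of the equation. Section \ref{sec:lip}, which is not
needed for the theorem, treats locally Lipschitz strategies under the
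definition of equilibrium by a limit of deviations. Section \ref{sec:concl}
concludes.

The stationary infinite-horizon problem was taken up again in
\cite{EL08,EL10}, and a stochastic one by Ekeland and Pirvu \cite{EP}. For
controlled diffusions, necessary and sufficient conditions are due to Bj\"ork,
Khapko and Murgoci \cite{BKM}, Lindensj\"o \cite{Lin} and He and Jiang
\cite{HJ}. In the concise account of He and Zhou \cite[Theorem 1]{HZ}, the
generator is applied to a family of auxiliary expectations whose smoothness is
a hypothesis. In the deterministic model these are functions of the flow, so
that the hypothesis takes the place of the quoted theorem. L\"u, Ma and Wang
\cite{LMW} allow Borel relaxed strategies, for bounded data and a compact
control set, by means of viscosity inequalities. These works cover much wider
classes of dynamics than ours.

The tools used here are classical. The shadow price is the adjoint variable of
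Pontryagin \textit{et al} \cite{PBGM}, and its use to compute the increment of
a criterion is found in Rozonoer \cite{Roz}; see Pogodaev and Staritsyn
\cite{PS} for exact increment formulas. Adjoint equations indexed by the
decision time appear in Hu, Jin and Zhou \cite{HJZ}, for open-loop equilibria,
and in Ko and Huh \cite{KH}, for numerical purposes. The one-sided comparison
of Section \ref{sec:lip} is in the spirit of Benveniste and Scheinkman
\cite{BS}. What is offered here is the use of these tools to shorten the proof
and to weaken the regularity it requires.

\section{Strategies and equilibrium: definitions\label{sec:def}}

The following assumptions hold throughout, and are implied by those of
\cite{EL}. The functions $h:[0,\infty)\to\R$ and $u,g:\R^d\to\R$ are $C^1$,
and $h(0)=1$. The map $f:[0,T]\times\R^d\to\R^d$ and its derivative
$\partial_kf$ are continuous. The function $u$ is strictly concave, and
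$u':\R^d\to\R^d$ has a $C^1$ inverse $i$. Gradients are row vectors, and we
set $\tilde u(x)=u(i(x))-x\,i(x)$.

A \emph{strategy} is a continuous map $\sigma:[0,T]\times\R^d\to\R^d$, locally
Lipschitz in $k$ uniformly in $t$, such that for every $(t,k)$ the solution
$s\mapsto\K(s,t,k)$ of
\[
\partial_s\K=f(s,\K)-\sigma(s,\K),\qquad \K(t,t,k)=k,
\]
exists on $[t,T]$. The last requirement is implicit in \cite{EL}, since the
criterion is undefined without it. These solutions are the \emph{trajectories}
of $\sigma$. The strategy is \emph{differentiable} if $\partial_k\sigma$
exists and is continuous on $[0,T]\times\R^d$. The \emph{value} of a strategy
is
\begin{equation}
V^\sigma(t,k)=\int_t^Th(s-t)\,u\bigl(\sigma(s,\K(s,t,k))\bigr)\,ds
+h(T-t)\,g(\K(T,t,k)).\label{value}
\end{equation}

Let $\sigma$ be differentiable, fix $(t,k)$, and write $k_0(s)=\K(s,t,k)$.
Along $k_0$, put
\begin{align*}
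A(s)&=\partial_kf(s,k_0(s))-\partial_k\sigma(s,k_0(s)),\\
b(s)&=h(s-t)\,u'\bigl(\sigma(s,k_0(s))\bigr)\,\partial_k\sigma(s,k_0(s)).
\end{align*}
The first-order worth of a perturbation $z:[t,T]\to\R^d$ of the capital path
is
\begin{equation}
\Lambda(z)=\int_t^Tb(s)z(s)\,ds+h(T-t)\,g'(k_0(T))\,z(T).\label{Lambda}
\end{equation}
The payoff which \cite{EL} assigns to consuming $c\in\R^d$ at time $t$ is
\begin{equation}
P_1(t,k,\sigma,c)=u(c)-u(\sigma(t,k))+\Lambda(k_1),\label{P1}
\end{equation}
where $k_1$ solves
\begin{equation}
k_1'=Ak_1,\qquad k_1(t)=\sigma(t,k)-c.\label{k1}
\end{equation}

\begin{definition}[Ekeland and Lazrak]\label{def}
A differentiable strategy $\sigma$ is an \textbf{equilibrium strategy} if
$\sigma(t,k)=\arg\max_cP_1(t,k,\sigma,c)$ for all $(t,k)\in[0,T]\times\R^d$.
\end{definition}

The first two terms of (\ref{P1}) measure the immediate effect of the
deviation. The third measures the effect of leaving a different capital stock
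to successors who go on applying $\sigma$.

\section{Characterization of equilibrium strategies\label{sec:char}}

\subsection{The integrated equation}

Let $V:[0,T]\times\R^d\to\R$ be differentiable in $k$. We say that $V$
satisfies the \emph{integrated equilibrium equation} if
$\sigma=i\circ\partial_kV$ is a strategy and, with $\K$ its flow,
\begin{equation}
V(t,k)=\int_t^Th(s-t)\,u\circ i\bigl(\partial_kV(s,\K(s,t,k))\bigr)\,ds
+h(T-t)\,g(\K(T,t,k))\tag{IE}
\end{equation}
for all $(t,k)$. In short, $V=V^\sigma$ for $\sigma=i\circ\partial_kV$. The
following is Theorem 2 of \cite{EL}. It is proved in Appendix \ref{app:main}.

\begin{theorem}\label{main}
If a differentiable strategy $\sigma$ is an equilibrium strategy, then its
value $V^\sigma$ is differentiable in $k$ and satisfies (IE), and
\begin{equation}
u'(\sigma(t,k))=\partial_kV^\sigma(t,k)\qquad
\text{for all }(t,k)\in[0,T]\times\R^d.\label{env}
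\end{equation}
Conversely, if $V$ satisfies (IE) and the strategy $\sigma=i\circ\partial_kV$
is differentiable, as it is whenever $V$ is $C^2$, then $\sigma$ is an
equilibrium strategy.
\end{theorem}

The proof has a simple economic reading. The decision-maker at time $t$ puts a
price $p(s)$ on capital delivered at each date $s\geq t$. She consumes until
her marginal utility equals $p(t)$, and $p(t)$ is also what she would pay for
an extra unit of initial capital. Relation (\ref{env}) equates the two.

\subsection{The differentiated equation}

For a strategy $\sigma$, replace $h$ by $h'$ in (\ref{value}) and call the
result $N^\sigma$:
\[
N^\sigma(t,k)=\int_t^Th'(s-t)\,u\bigl(\sigma(s,\K(s,t,k))\bigr)\,ds
+h'(T-t)\,g(\K(T,t,k)).
\]

\begin{proposition}\label{prop}
Let $V$ be differentiable in $k$, and suppose that $\sigma=i\circ\partial_kV$
is a strategy. Then $V$ satisfies (IE) if and only if it is $C^1$ in $(t,k)$
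and
\begin{gather}
\partial_tV+\partial_kV\,f+\tilde u(\partial_kV)+N^\sigma=0
\quad\text{on }[0,T]\times\R^d,\tag{DE}\\
V(T,\cdot)=g.\tag{BC}
\end{gather}
\end{proposition}

For $C^2$ functions this is Proposition 3 of \cite{EL}. The proof, in Appendix
\ref{app:DE}, keeps the idea used there of differentiating along a trajectory.
We add only that differentiability in $t$ is automatic, so that (DE) holds for
the value of every equilibrium strategy.

\section{Equilibrium in Lipschitz strategies\label{sec:lip}}

Formula (\ref{P1}) is obtained in \cite{EL} by expanding the payoff from a
short deviation. Later authors usually define equilibrium by that payoff
itself, as in \cite[Definition 2]{HZ}, and no derivative of $\sigma$ is then
involved.

Let $\sigma$ be a strategy and $t<T$. For small $\eps>0$, let $J_\eps(t,k,c)$
be the criterion (\ref{crit}) when capital starts from $k$ and consumption is
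the constant $c$ on $[t,t+\eps]$ and is given by $\sigma$ afterwards. The next
result is proved in Appendix \ref{app:lip}.

\begin{theorem}\label{lip}
For a strategy $\sigma$, not necessarily differentiable, the following are
equivalent:
\begin{enumerate}
\item[(i)] $\displaystyle\limsup_{\eps\downarrow0}
\frac{J_\eps(t,k,c)-V^\sigma(t,k)}{\eps}\leq0$ for all $t\in[0,T)$ and
$k,c\in\R^d$;
\item[(ii)] $V^\sigma$ is differentiable in $k$ and (\ref{env}) holds;
\item[(iii)] $\sigma=i\circ\partial_kV$ for some $V$ satisfying (IE).
\end{enumerate}
For every differentiable strategy, the quotient in (i) converges to
$P_1(t,k,\sigma,c)$, so that (i) agrees with Definition \ref{def}.
\end{theorem}

The idea is that, seen from time $t+\eps$ onwards, a deviation looks like a
change of $\eps(\sigma(t,k)-c)$ in the capital held at time $t$. The whole
comparison therefore takes place at the single date $t$, and no auxiliary
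function of two dates is needed. The differentiability of $V^\sigma$ is not
assumed: it is forced by the absence of profitable deviations.

\section{Conclusion\label{sec:concl}}

The characterization of Ekeland and Lazrak rests on one linear differential
equation for a price, the product rule, Gronwall's inequality and a
first-order Taylor expansion. When equilibrium is defined by short deviations,
even the linear equation can be dispensed with, and locally Lipschitz
strategies are covered.

We have treated only the deterministic finite-horizon problem with
unconstrained consumption, which is the setting of their theorem. The
existence of solutions to (IE) and the indeterminacy of steady states, both
discussed in \cite{EL}, are separate questions, on which this paper makes no
claim.

\appendix

\section{Proof of Theorem \ref{main}\label{app:main}}

\subsection{Preliminaries}

Let $\sigma$ be a strategy, $F=f-\sigma$, and $k_0$ a trajectory on $[t,T]$.
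Let $M$ be a Lipschitz constant for $F$, with respect to capital, on the
compact tube $\{(s,y):t\leq s\leq T,\ |y-k_0(s)|\leq1\}$. By Gronwall's
inequality, applied up to the first exit time, a trajectory which at some time
$r\in[t,T]$ is at distance less than $e^{-MT}$ from $k_0(r)$ stays in the tube
afterwards. Any two such trajectories $x,y$ satisfy
\begin{equation}
|x(s)-y(s)|\leq e^{MT}|x(r)-y(r)|,\qquad r\leq s\leq T.\label{gron}
\end{equation}

\subsection{The shadow price}

Let $\sigma$ be any differentiable strategy. Fix $(t,k)$ and use the notation
of Section \ref{sec:def}. Let the row vector $p$ solve, on $[t,T]$, the linear
equation with continuous coefficients
\[
p'=-pA-b,\qquad p(T)=h(T-t)\,g'(k_0(T)).
\]
For every $C^1$ path $z$ we have $(pz)'+bz=p\,(z'-Az)$. Integrating over
$[t,T]$,
\begin{equation}
\Lambda(z)=p(t)z(t)+\int_t^Tp\,(z'-Az)\,ds.\label{key}
\end{equation}

First take $z=k_1$. The integral vanishes by (\ref{k1}), so
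\begin{equation}
P_1(t,k,\sigma,c)=u(c)-u(\sigma(t,k))+p(t)\bigl(\sigma(t,k)-c\bigr).
\label{first}
\end{equation}

Next take $z=\K(\cdot,t,k+\delta)-k_0$, where $\delta\to0$ in $\R^d$. By
(\ref{gron}), $\sup|z|=O(|\delta|)$. The derivatives of $F$, $u\circ\sigma$
and $g$ with respect to capital are uniformly continuous on the tube.
Expanding these three functions to first order around $k_0$ gives
\begin{gather*}
z'-Az=F(s,k_0+z)-F(s,k_0)-Az=o(|\delta|)\quad\text{uniformly in }s,\\
V^\sigma(t,k+\delta)-V^\sigma(t,k)=\Lambda(z)+o(|\delta|).
\end{gather*}
By (\ref{key}), $\Lambda(z)=p(t)\delta+o(|\delta|)$. Hence $V^\sigma(t,\cdot)$
is differentiable at $k$, and
\begin{equation}
\partial_kV^\sigma(t,k)=p(t).\label{second}
\end{equation}

\subsection{Necessary and sufficient condition}

The right-hand side of (\ref{first}) is strictly concave in $c$, so
$\sigma(t,k)$ is its maximizer exactly when $u'(\sigma(t,k))=p(t)$. In view of
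(\ref{second}), for every differentiable strategy,
\[
\sigma\text{ is an equilibrium strategy}\iff\sigma=i\circ\partial_kV^\sigma.
\]
Read from left to right, this gives (\ref{env}) and shows that $V^\sigma$
satisfies (IE). If $V$ satisfies (IE) and $\sigma=i\circ\partial_kV$ is
differentiable, then $V=V^\sigma$, and we read it from right to left.\finish

\section{Proof of Proposition \ref{prop}\label{app:DE}}

Along any trajectory $x$ of $\sigma$, uniqueness of trajectories gives
\[
v(s):=V^\sigma(s,x(s))
=\int_s^Th(r-s)\,u\bigl(\sigma(r,x(r))\bigr)\,dr+h(T-s)\,g(x(T)),
\]
and therefore
\begin{equation}
v'(s)=-u\bigl(\sigma(s,x(s))\bigr)-N^\sigma(s,x(s)).\label{along}
\end{equation}
Suppose that $V$ is $C^1$. Since
$\tilde u(\partial_kV)=u(\sigma)-\partial_kV\,\sigma$, the left-hand side of
(DE) at $(s,x(s))$ equals $\frac{d}{ds}(V-V^\sigma)(s,x(s))$. So (DE) says
that $V-V^\sigma$ is constant along every trajectory, and (BC) says that it
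vanishes at time $T$. Together they are equivalent to $V=V^\sigma$, which is
(IE).

It remains to show that a solution $V=V^\sigma$ of (IE) is $C^1$. The
derivative $\partial_kV=u'(\sigma)$ is continuous. Let $x$ be the trajectory
through $(t,k)$, extended slightly backwards if $t>0$. By the mean value
theorem, for some $\xi_s$ on the segment from $k$ to $x(s)$,
\[
V(s,k)-V(t,k)=v(s)-v(t)-\partial_kV(s,\xi_s)\,(x(s)-k).
\]
Divide by $s-t$ and let $s\to t$. By (\ref{along}), $\partial_tV$ exists and
equals $-u(\sigma)-N^\sigma-\partial_kV\,(f-\sigma)$. This is continuous,
because $\K$ is continuous by (\ref{gron}).\finish

\section{Proof of Theorem \ref{lip}\label{app:lip}}

Write $V=V^\sigma$. Statements (ii) and (iii) are equivalent by the definition
of (IE).

\subsection{A deviation as a change of initial capital}

Fix $t<T$, $k$ and $c$, and put $w=\sigma(t,k)-c$. Compare the deviating path
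from $k$ with the trajectory of $\sigma$ from $(t,k+\eps w)$. Both stay within
$O(\eps)$ of $k$ on $[t,t+\eps]$, so over that interval their payoffs differ
by $\eps\,[u(c)-u(\sigma(t,k))]+o(\eps)$. At time $t+\eps$ both equal
$k+\eps(f(t,k)-c)+o(\eps)$. From then on both follow $\sigma$, and by
(\ref{gron}) they remain uniformly $o(\eps)$ apart. As $u\circ\sigma$ and $g$
are Lipschitz in capital on the tube, their remaining payoffs differ by
$o(\eps)$. Thus
\begin{equation}
J_\eps(t,k,c)=V(t,k+\eps w)+\eps\,\bigl[u(c)-u(\sigma(t,k))\bigr]+o(\eps).
\label{shift}
\end{equation}
If $V(t,\cdot)$ is differentiable at $k$, the quotient in (i) therefore
converges to
\begin{equation}
u(c)-u(\sigma(t,k))+\partial_kV(t,k)\bigl(\sigma(t,k)-c\bigr).\label{limit}
\end{equation}
For a differentiable strategy this is $P_1$, by (\ref{first}) and
(\ref{second}), which proves the last assertion of the theorem.

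\subsection{Sufficient condition}

Under (ii) we have $\partial_kV=u'(\sigma)$, so (\ref{limit}) is non-positive
by the concavity of $u$. This is (i).

\subsection{Necessary condition}

Assume (i), and fix $t<T$ and $k,w\in\R^d$. Apply (\ref{shift}) with
$c=\sigma(t,k)-\lambda w$, where $\lambda>0$, and rescale $\eps$:
\[
\limsup_{\eps\downarrow0}\frac{V(t,k+\eps w)-V(t,k)}{\eps}
\leq\frac{u(\sigma(t,k))-u(\sigma(t,k)-\lambda w)}{\lambda}.
\]
As $\lambda\downarrow0$, the right-hand side tends to $u'(\sigma(t,k))\,w$.
Since this holds at every $k$, the continuous function
\[
\varphi(\theta)=V(t,k+\theta w)-\int_0^\theta u'(\sigma(t,k+rw))\,w\,dr
\]
has a non-positive upper right derivative everywhere. For $\eta>0$, the
minimum of $\varphi(\theta)-\eta\theta$ on $[0,1]$ can then be attained only
at $\theta=1$. Letting $\eta\downarrow0$ gives $\varphi(1)\leq\varphi(0)$,
that is,
\[
V(t,k+w)-V(t,k)\leq\int_0^1u'(\sigma(t,k+rw))\,w\,dr.
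\]
Replacing $(k,w)$ by $(k+w,-w)$ gives the opposite inequality, so equality
holds. It extends to $t=T$ because $V$ and $\sigma$ are continuous. The
integral equals $u'(\sigma(t,k))\,w+o(|w|)$ as $w\to0$, which is (ii).\finish

\end{document}
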